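# Efficient non-crossing linear quantile regression by log-concave maximum likelihood

Claude

*Autonomous unpublished manuscript*

**Summary.** Regression quantiles and their kernel-smoothed versions maximise working likelihoods in which a different distribution with exponential tails is used at each quantile level. When the kernel defining these distributions is left free, the family is closed under averaging of quantile functions, and so supplies one likelihood for all levels of a linear quantile regression. We study its global maximiser. This involves no bandwidth, only a slowly growing bound on the parameter space, and its quantile curves cannot cross on the design region. Suppose that the linear model is correct at all levels, with a fixed number of bounded regressors, and that the conditional densities are positive, smooth and strictly log-concave in a quantitative sense. We prove that the estimated coefficient process is then root-$n$ consistent, asymptotically Gaussian and semiparametrically efficient on compact ranges of levels. Its asymptotic variance never exceeds that of optimally weighted quantile regression, and we determine when it is strictly smaller. The likelihood ratio statistic for a conditional quantile or a coefficient has a chi-squared limit.

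*Keywords:* Density quantile function; Exponential tails; Quantile crossing; Semiparametric efficiency; Wilks theorem

## 1. Introduction

Likelihood has mostly served *quantile regression* (Koenker and Bassett, 1978) as a device. The asymmetric Laplace likelihood reproduces the usual estimator. Jones and Yu (2007) showed that the exponential-tailed distributions of Jones (2008) similarly produce kernel-smoothed regression quantiles. They also recorded two difficulties: they could not rule out crossing of the fitted curves, and the likelihood was an unreliable guide to the amount of smoothing. They attributed the second to the use of a separate distribution for each level, none of them meant to describe the data. In this paper we make a single model for the data out of the same family, and show that it has the classical properties of a likelihood.

Several lines of work pursue these properties separately. At one level, the best weighting of the check loss uses the conditional density at the quantile (Newey and Powell, 1990). Feasible versions estimate that density by smoothing (Zhao, 2001, Fernandes *et al.*, 2021), and smoothing also enters the conditional empirical likelihood of Otsu (2008). Chen *et al.* (2017) derive efficient scores when the model holds at several or all levels, and give a one-step estimator, nearly efficient, for a finite set of levels. Crossing can be removed by constraints (Bondell *et al.*, 2010) or rearrangement (Chernozhukov *et al.*, 2010), which in a regular, correctly specified model leave the limit distribution unchanged. The joint likelihood for all levels has been used in Bayesian analysis, with proofs of posterior consistency (Tokdar and Kadane, 2012, Yang and Tokdar, 2017).

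We control the joint likelihood by log-concavity. For one sample, Dümbgen and Rufibach (2009) proved that, under smoothness and strict concavity, the log-concave estimate of the distribution function is asymptotically equivalent to the empirical one. Dümbgen *et al.* (2011) proved consistency in regression with identically distributed errors; see also Laha (2021) and Feng *et al.* (2024). In those models quantile curves are parallel. Here every coefficient is an unknown function of the level, so spread and shape may both change with the covariates. We know of no earlier limit distribution, efficiency theorem or likelihood ratio theorem for maximum likelihood in this model.

Section 2 describes the family. Section 3 gives the method (Section 3.1), its existence and freedom from crossing (Section 3.2), its asymptotic theory (Section 3.3), a comparison with single-level estimators (Section 3.4) and likelihood ratio inference (Section 3.5). Limitations are discussed in Section 4, and the two theorems are proved in the Appendix.

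## 2. The family of distributions

The densities of Jones (2008) can be written

$$f(y)\propto\exp\Big\{\alpha_1y-(\alpha_1+\alpha_2)\int_0^yG(w)\,dw\Big\},\qquad \alpha_1,\alpha_2>0. \tag{2.1}$$

In Jones and Yu (2007), $G$ is a fixed symmetric kernel distribution function, up to a location and a bandwidth. We let it be any distribution function. Then (2.1) comprises all positive densities whose logarithms are concave and Lipschitz.

Let $Q$ be the quantile function and $J=f\circ Q$ the density quantile function. Since $J'=(\log f)'\circ Q$, log-concavity of $f$ is concavity of $J$. Membership of (2.1) says in addition that $J(u)/\{u(1-u)\}$ is bounded away from zero and infinity. Indeed, $J(u)\le\min\{\alpha_1u,\alpha_2(1-u)\}\le(\alpha_1+\alpha_2)u(1-u)$, and concavity gives the lower bound. Conversely, a positive concave $J\le Mu(1-u)$ has $|J'|\le M$.

The quantile function $(1-\omega)Q_1+\omega Q_2$, $0\le\omega\le1$, has density quantile function $\Phi(J_1,J_2,\omega)$, where

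$$\Phi(a,b,\omega)=\{(1-\omega)/a+\omega/b\}^{-1}. \tag{2.2}$$

This harmonic mean is concave and nondecreasing in $(a,b)$. The family is therefore closed under averaging of quantile functions. (For log-concave laws on the line this is known; see, for example, Santambrogio and Wang, 2016.) Such averaging is exactly how a linear quantile model passes from one covariate value to another.

## 3. The maximum likelihood quantile regression estimator

### 3.1. The method and its predecessor

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X$ in a known compact set $\mathcal X\subset\mathbb R^p$. For a reference chart, $X$ might be a vector of B-splines evaluated at age. It is convenient to index levels on the logit scale. Put

$$\Lambda(t)=e^t/(1+e^t),\qquad \lambda=\Lambda'=\Lambda(1-\Lambda),\qquad \ell=\lambda'/\lambda=1-2\Lambda .$$

For an $\mathbb R^p$-valued function $\eta$, write $\eta_x=x^T\eta$. The model is that the conditional quantile at level $\beta=\Lambda(t)$ is $q_\beta(x)=\theta_x(t)$ for every $t$. Equivalently, $Y=\theta_X(\varepsilon)$, where $\varepsilon$ is standard logistic and independent of $X$. The conditional density is

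$$f_\theta(y|x)=\lambda(v)/\theta_x'(v),\qquad v=\theta_x^{-1}(y),$$

and its density quantile function satisfies $J_x\{\Lambda(t)\}=\lambda(t)/\theta_x'(t)$.

Given $M=M_n$, let $\Theta_n$ consist of the continuously differentiable $\theta:\mathbb R\to\mathbb R^p$ such that, for every $x\in\mathcal X$,

$$J_x\text{ is concave},\qquad M^{-1}\le\theta_x'\le M,\qquad|\theta_x(0)|\le M. \tag{3.1}$$

Thus every conditional density belongs to (2.1). By Section 2, $\Theta_n$ is convex, and if $\mathcal X$ is a polytope (3.1) need only be imposed at its vertices. Our estimator $\hat\theta$ is any maximiser over $\Theta_n$ of

$$L_n(\theta)=\frac1n\sum_{i=1}^n\log f_\theta(Y_i|X_i). \tag{3.2}$$

Jones and Yu fix the shape of $G$, tie the tail rates to one level and retain only the fitted location. In (3.2) the likelihood chooses $G$ and the tail rates as well, and all quantiles are read from the one fitted model.

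### 3.2. Existence and quantile crossing

Let $k_x(t)=J_x'\{\Lambda(t)\}$, taking right derivatives. For $\theta\in\Theta_n$ this function is nonincreasing, $|k_x|\le M$, and

$$\theta_x''=\ell\,\theta_x'-k_x(\theta_x')^2. \tag{3.3}$$

When $\mathcal X$ spans $\mathbb R^p$, the Arzelà–Ascoli theorem makes $\Theta_n$ compact for locally uniform convergence of $(\theta,\theta')$. Since $L_n$ is continuous, $\hat\theta$ exists whenever $\Theta_n$ is nonempty. For every data set, $\hat q_\beta(x)$ is strictly increasing in $\beta\in(0,1)$ throughout the convex hull of $\mathcal X$.

### 3.3. Theory

Let $\theta^0$ be the true coefficient function, with associated $f^0$, $J^0_x$ and $k^0_x$. We assume the following, for constants $a\ge0$ and $C_0,c_0>0$.

(1) The dimension $p$ is fixed and $E(XX^T)$ is nonsingular.

(2) The function $\theta^0$ has four continuous derivatives, each bounded by $C_0(1+|t|)^a$, and $(\theta_x^0)'(t)\ge C_0^{-1}(1+|t|)^{-a}$ for $x\in\mathcal X$.

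(3) $(J_x^0)''\le-c_0$ for $x\in\mathcal X$. Equivalently, $-\partial_y^2\log f^0(y|x)\ge c_0f^0(y|x)$.

(4) $M_n/(\log n)^a\to\infty$ and $\log M_n=o(\log n)$.

The true tails need not be exponential. Conditions (2) and (3) hold for normal, logistic and Gumbel distributions. They are also preserved by quantile averaging: for weights $\omega_j$, we have $J''\le\sum_j\omega_j(J/J_j)^2J_j''\le-c_0$ by Jensen's inequality. So they cover, for instance, a response that changes from normal at one end of the design to Gumbel at the other. The choice $M_n=\exp\{(\log n)^{1/2}\}$ satisfies (4) for every $a$.

The score at $\theta$ in a direction $\eta$ is $-D_\theta\eta(x,v)$, where

$$D_\theta\eta(x,t)=\frac{(\lambda\eta_x/\theta_x')'(t)}{\lambda(t)}=\frac{\eta_x'(t)}{\theta_x'(t)}+\eta_x(t)k_x(t).$$

Write $D_0$ for $D_{\theta^0}$. Put $z(t)=X\lambda(t)^{1/2}/(\theta^0_X)'(t)$ and $\psi_\eta=z^T\eta$, and define

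$$I(\eta,\zeta)=E\int\big(\psi_\eta'\psi_\zeta'+\tfrac14\psi_\eta\psi_\zeta\big)\,dt .$$

Let $\mathcal H$ be the space of locally absolutely continuous $\eta$ with $I(\eta,\eta)<\infty$. We have $\lambda^{1/2}D_0\eta=\psi_\eta'+\ell\psi_\eta/2$ and $\ell^2/4-\ell'/2=1/4$. Integration by parts therefore shows that scores have mean zero and that $I$ is the Fisher information:

$$I(\eta,\zeta)=E\{D_0\eta(X,\varepsilon)\,D_0\zeta(X,\varepsilon)\}. \tag{3.4}$$

Completing a square gives, for every $s$,

$$I(\eta,\eta)=\eta(s)^TW(s)\eta(s)+E\int\{\psi_\eta'(t)+\tfrac12\operatorname{sign}(t-s)\psi_\eta(t)\}^2dt, \tag{3.5}$$

where, with $\beta=\Lambda(s)$,

$$W(s)=E\{z(s)z(s)^T\}=\frac{E[XX^Tf^0\{q_\beta(X)|X\}^2]}{\beta(1-\beta)} .$$

The form $I$ controls the Sobolev $H^1$ norm on bounded intervals, so $\mathcal H$ is a Hilbert space with continuous point evaluations. Let $\Gamma(t,s)$ be its $p\times p$ reproducing kernel:

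$$I\{\Gamma(\cdot,s)c,\zeta\}=c^T\zeta(s),\qquad c\in\mathbb R^p,\ \zeta\in\mathcal H. \tag{3.6}$$

Define the random vector $\varphi_s(X,Y)$ by $c^T\varphi_s=-D_0\{\Gamma(\cdot,s)c\}(X,\varepsilon)$.

**Theorem 1.** *Assume Conditions (1)–(4).*

*(a) For every $\delta>0$,*
$$E_X\int\{f_{\hat\theta}(y|X)^{1/2}-f^0(y|X)^{1/2}\}^2dy=O_p(n^{-4/5+\delta}).$$

*(b) For every compact interval $T$,*
$$\sup_{s\in T}\Big|\hat\theta(s)-\theta^0(s)-\frac1n\sum_{i=1}^n\varphi_s(X_i,Y_i)\Big|=o_p(n^{-1/2}).$$
*Moreover, $n^{1/2}(\hat\theta-\theta^0)$ converges weakly, in the uniform norm on $T$, to a centred Gaussian process with covariance $\Gamma$.*

*(c) For every $s$, $\hat\theta(s)$ is regular and efficient relative to the submodels $\theta^0+h\eta$, with $\eta$ smooth and compactly supported. No regular estimator has asymptotic covariance smaller than $\Gamma(s,s)$, whether or not it uses log-concavity.*

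### 3.4. Comparison with single-level estimators

The matrix $W(s)^{-1}$ is the asymptotic covariance of quantile regression with the optimal, unknown, weights. It is no larger than that of the Koenker–Bassett estimator, which kernel smoothing with negligible bias leaves unchanged to first order (Fernandes *et al.*, 2021).

**Proposition 1.** *Under Conditions (1) and (2), $c^T\Gamma(s,s)c\le c^TW(s)^{-1}c$. For $c\ne0$ and $b=W(s)^{-1}c$, equality holds if and only if, for every $t$,*
$$(X^Tb)\,(\theta_X^0)'(t)/(\theta^0_X)'(s)$$
*is almost surely a linear function of $X$.*

*Proof.* By (3.6), $c^T\Gamma(s,s)c$ is the maximum of $\{c^T\eta(s)\}^2/I(\eta,\eta)$. The inequality follows from (3.5) and the Cauchy–Schwarz inequality. Equality holds exactly when some $\eta\in\mathcal H$ has $\eta(s)=b$ and $\psi_\eta(t)=\psi_\eta(s)e^{-|t-s|/2}$ almost surely. Solving for $X^T\eta(t)$ gives the stated condition. Conversely, under that condition the same equation defines such an $\eta$. ∎

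In a location–scale model the ratio $(\theta_x^0)'(t)/(\theta^0_x)'(s)$ is free of $x$, so the likelihood matches optimal weighting. Otherwise it can do better. Take straight lines in one covariate with at least three support points, outside the location–scale model. By unique factorisation of quadratics, equality requires $b$ to be parallel to $(\theta^0)'(s)$. At every level, therefore, the improvement is strict for all $c$ outside one line.

### 3.5. Likelihood ratio inference

Fix $s$ and $c\ne0$. The parameter $c^T\theta(s)$ may be a coefficient or, with $c=x$, the conditional quantile $q_\beta(x)$. Let $\check\theta$ maximise $L_n$ over $\Theta_n$ subject to $c^T\theta(s)=c^T\theta^0(s)$.

**Theorem 2.** *Under Conditions (1)–(4), $2n\{L_n(\hat\theta)-L_n(\check\theta)\}$ converges in distribution to $\chi_1^2$.*

Inverting this test gives asymptotically exact confidence sets without a separate estimate of the density or of $\Gamma$.

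## 4. Closing remarks

Used as one model for all levels, the family (2.1) gives non-crossing curves, efficient estimates and chi-squared inference from a single maximisation. The bound $M_n$ does not trade bias against variance: every sequence satisfying Condition (4) gives the same limit.

The price is a stronger model. Ordinary regression quantiles need linearity at one level only, and no log-concavity. We claim no consistency when our model fails. The basis is fixed, so the theorems do not cover a growing number of splines or the shrinking windows of local linear fitting. Condition (2) excludes bounded responses, and Condition (3) excludes log-densities with linear pieces.

Finally, $L_n$ need not be concave, and we offer neither an algorithm for its global maximum nor evidence on finite samples. The proof of Theorem 1 does apply to any local maximiser whose likelihood is at least that of the truth.

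## Appendix: proofs of Theorems 1 and 2

The concavity constraint can be active at $\hat\theta$, so there are no ordinary score equations. Following an idea of Nickl (2007), we differentiate towards small perturbations of the truth. This identifies a local average of $\hat\theta-\theta^0$. A second, localised, perturbation then removes the averaging.

### A.1. Conventions and entropy bounds

Write $u\lesssim w$ if $u\le n^{o(1)}w$ with a deterministic factor, and $u=\tilde O(w)$ if $|u|\lesssim w$. Bounds involving the sample hold with probability tending to one, uniformly over the stated classes. Set

$$r=n^{-2/5},\quad g=n^{-4/25},\quad\rho=n^{-1/7},\quad\kappa=n^{-0.29},\quad R=2\log n,\quad B=M^2(R+2).$$

Let $\theta^*$ equal $\theta^0$ on $[-R,R]$. For $t>R$, continue it by $(\theta^*)'(\pm t)=(\theta^0)'(\pm R)\Lambda(t)/\Lambda(R)$. This replaces the ends of each $J_x^0$ by chords to zero. Hence, for large $n$, $\theta^*$ satisfies (3.1) with $M/2$ in place of $M$.

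The event $A=\{|\varepsilon|\le R\}$ has complement of probability $\pi_0\le2n^{-2}$, so we may assume that all observations lie in $A$. Let $P$ and $P_n$ be the population and empirical measures restricted to $A$, and let $\|\cdot\|$ be the $L^2(P)$ norm.

For $\theta\in\Theta_n$, write $d=\theta-\theta^*$ and $v=\theta_X^{-1}(Y)$. On $A$ we have $|v|\le B\lesssim1$. By (3.3) and Condition (1), on $[-B,B]$ the functions $\theta,\theta',\theta''$ and the total variation of $\theta''$ are all $\tilde O(1)$.

Each coordinate of $\theta'$ is thus a difference of convex functions with bounds and Lipschitz constants $\tilde O(1)$. Bounded Lipschitz convex functions on an interval have uniform $\delta$-entropy $O(\delta^{-1/2})$ (Bronshtein, 1976). After rescaling, this gives:

**(E1)** $\Theta_n$ has $\delta$-entropy $\lesssim\delta^{-1/2}$ for uniform distance between pairs $(\theta,\theta')$ on $[-B,B]$. On $A$, a change of $\delta$ in this distance changes $v$, $\theta'(v)$, $d(v)$, $d'(v)$ and $\log f_\theta$ by $\tilde O(\delta)$.

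Let $d\nu=dP/\lambda(\varepsilon)$, so that $\nu\ge P$. We also need:

**(E2)** Consider the functions $b(v)$, where $\theta\in\Theta_n$ and $b$ has supremum and variation $\tilde O(1)$ on $[-B,B]$. Their bracketing $\delta$-entropy in $L^2(\nu)$ is $\lesssim\delta^{-1}$.

To prove this, take $b$ nondecreasing and extend it by constants. By (E1), choose $v_0$ with $|v-v_0|\le\delta^2$ from a set of log-cardinality $\lesssim\delta^{-1}$. Bounded monotone functions have $L^2$ bracketing entropy $O(\delta^{-1})$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). So at the same cost we can choose a bracket $[b_-,b_+]$ for $b$ of Lebesgue $L^2$ size $\delta$ on $[-B-1,B+1]$. Then

$$b_-(v_0-\delta^2)\le b(v)\le b_+(v_0+\delta^2).$$

This bracket has size $\tilde O(\delta)$, because $v_0$ has Lebesgue density $\tilde O(1)$ under $\nu$ and $\int\{b(t+\delta^2)-b(t-\delta^2)\}^2dt\lesssim\delta^2$.

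For a class of functions with $|h|\lesssim1$ and $\|h\|\le\delta$, Lemma 3.4.2 of the same book gives

$$E\sup|(P_n-P)h|\lesssim\frac{\mathcal J(\delta)}{n^{1/2}}+\frac{\mathcal J(\delta)^2}{n\delta^2},\qquad\mathcal J(\delta)=\int_0^\delta\{1+\log N_{[\,]}(u)\}^{1/2}du, \tag{A.1}$$

where $N_{[\,]}$ is the $L^2(P)$ bracketing number. Suppose that $\log N_{[\,]}(u)\lesssim u^{-\alpha}$ with $\alpha\in\{1/2,1\}$. Markov's inequality on $O(\log n)$ dyadic ranges of $\|h\|$ then gives

$$|(P_n-P)h|\lesssim n^{-1/2}\|h\|^{1-\alpha/2}+n^{-2/(2+\alpha)}. \tag{A.2}$$

### A.2. The rate of convergence

Let $H_x^2=\int\{f_\theta(y|x)^{1/2}-f_{\theta^*}(y|x)^{1/2}\}^2dy$.

**Lemma 1.** *Every $\theta\in\Theta_n$ with $L_n(\theta)\ge L_n(\theta^*)$ satisfies $EH_X^2\lesssim r^2$ and*

$$\int(|d|^2+|d'|^2)\lambda\,dt\lesssim r^2. \tag{A.3}$$

*Proof.* Put $m=\log(f_\theta/f_{\theta^*})$, which is $\tilde O(1)$ on $A$, and

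$$\mathcal K=P(e^m-1-m)+(1-Pe^m)=-Pm+\pi_0 .$$

Both terms in the middle expression are nonnegative. Now $e^m-1-m$ is at least $m^2/(2+2|m|)$ and at least $(e^{m/2}-1)^2$. Hence $\|m\|^2\lesssim\mathcal K$ and $EH_X^2\le\mathcal K+\pi_0$. Since $P_nm\ge0$, (E1) and (A.2) give $\mathcal K\lesssim n^{-1/2}\mathcal K^{3/8}+r^2$. Thus $\mathcal K\lesssim r^2$.

Fix $x$ and $|t|\le R$, and take $y=\theta_x^*(t)$. The half-line below $y$ has probabilities $\Lambda(t)$ and $\Lambda(v)$ under the two densities. Hellinger distance decreases under grouping, and $(\arcsin\Lambda^{1/2})'=\lambda^{1/2}/2$. Therefore

$$\lambda(t)\min(1,|v-t|)^2\le CH_x^2 .$$

Since $|v-t|\lesssim1$, we get $\lambda(t)|v-t|^2\lesssim H_x^2$.

Next, $|d_x(t)|=|\theta_x(t)-\theta_x(v)|\lesssim|v-t|$. Also $|d_x'(t)|\lesssim|m|+|v-t|$, because $\log(\lambda/\theta_x')$ has Lipschitz constant $\tilde O(1)$. Square these bounds, integrate over $t$ and $X$, and use Condition (1). The range $|t|>R$ contributes $\tilde O(n^{-2})$ to (A.3). ∎

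This proves Theorem 1(a), as $f_{\theta^*}$ and $f^0$ agree on $A$.

Let $\mathcal N$ be the set of $\theta\in\Theta_n$ satisfying (A.3), with a sufficiently large fixed $n^{o(1)}$ factor.

**Lemma 2.** *For $\theta\in\mathcal N$,*

$$|d|\lesssim r\lambda^{-1/2},\qquad|v-\varepsilon|\lesssim|d(\varepsilon)|,\qquad\int_{-R}^R|d''|^2\lambda\,dt\lesssim r^{2/3}. \tag{A.4}$$

*On any fixed compact range of levels, uniformly in $x\in\mathcal X$,*

$$|J_x-J_x^0|+|d'|\lesssim g^2,\qquad|J_x'-(J^0_x)'|+|d''|\lesssim g. \tag{A.5}$$

*Proof.* The first bound is Sobolev's inequality on unit intervals. The second follows from $\theta_X(\varepsilon)-\theta_X(v)=d_X(\varepsilon)$. The function $d'$ is bounded and Lipschitz with constants $\tilde O(1)$, so (A.3) gives $\lambda|d'|^3\lesssim r^2$. Integrating by parts, and using the bound on the variation of $d''$, bounds the integral in (A.4) by $\tilde O(\sup\lambda|d'|)=\tilde O(r^{2/3})$.

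For (A.5), fix $u_0$. For a large constant $C$, the function $(J_x-J^0_x)(u)-C(u-u_0)^2$ is concave near $u_0$. By (A.3), its mean absolute value on $[u_0-g,u_0+g]$ is $\lesssim rg^{-1/2}+g^2=2g^2$. For a concave function, a constant multiple of this mean bounds both the absolute central value and $g$ times the absolute central slopes. The bounds on $d'$ and $d''$ follow from $\theta_x'=\lambda/J_x(\Lambda)$. ∎

### A.3. Scores

Put $S(\eta,\theta)=-D_\theta\eta(X,v)$ and $|\eta|_B=\sup_{[-B,B]}(|\eta|+|\eta'|)$. For continuously differentiable $\eta$,

$$\frac{\partial}{\partial h}L_n(\theta+h\eta)\Big|_{h=0+}=P_nS(\eta,\theta)+\tilde O(|\eta|_B/n). \tag{A.6}$$

The chain rule gives this exactly, except that left values of $k_{X_i}$ may replace right values. Almost surely, no hyperplane $y=x^Tb$ contains more than $p$ observations, so at most $p$ of the $v_i$ coincide. By (3.3) and the bound on the variation of $\theta''$, the jumps concerned sum to $\tilde O(1)$.

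Let $\mathcal B$ be the class of absolutely continuous $\eta$ for which $|\eta|_B$ and the variation of $\eta'$ on $[-B,B]$ are at most a sufficiently large fixed $n^{o(1)}$ factor. By (3.3), $S(\eta,\theta)$ is a function of $\eta(v),\eta'(v),\theta'(v),\theta''(v)$ and $\ell(v)$ with Lipschitz constant $\tilde O(1)$. So (E2) shows that (A.2) holds with $\alpha=1$ for these scores and their differences.

**Lemma 3.** *For $\theta\in\mathcal N$ and $\eta\in\mathcal B$,*

$$PS(\eta,\theta)=-\int_{-R}^RE(D_\theta\eta\,D_0d)\lambda\,dt+\tilde O(r^2|\eta|_B), \tag{A.7}$$

$$P_nS(d,\theta)=\tilde O(r^2). \tag{A.8}$$

*If also $\eta$ is supported in $[-R,R]$, then*

$$P_nS(\eta,\theta)=P_nS(\eta,\theta^*)-I(\eta,d)+\tilde O(n^{-8/15}). \tag{A.9}$$

*Proof.* Fix a small $\delta>0$ and define $R'>0$ by $\lambda(R')=r^2n^\delta$. On $[-R',R']$, (A.4) gives $|d|\lesssim n^{-\delta/2}$. There, by Taylor expansion of $\log f^0$, the conditional density of $v$ is

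$$f^0\{\theta_x(t)|x\}\,\theta_x'(t)=\lambda(t)\{1+D_0d(x,t)+\tilde O(|d|^2+|d'|^2)\}.$$

Multiply by $-D_\theta\eta$ and integrate. The leading 1 gives the boundary term $-[\lambda\eta_x/\theta_x']_{-R'}^{R'}$. That term, the event $|v|>R'$ and the extension of the integral to $[-R,R]$ each contribute $\tilde O\{\lambda(R')|\eta|_B\}$. The quadratic remainder is covered by (A.3). As $\delta$ is arbitrary, (A.7) follows.

Taking $\eta=d$ gives $PS(d,\theta)=\tilde O(r^2)$. For the fluctuation, write

$$-S(d,\theta)=d_X'(v)/\theta_X'(v)+d_X(v)k_X(v).$$

By (A.3), (A.4) and the Lipschitz bounds on $d$ and $d'$, both terms have norm $\tilde O(r)$. The first has $u$-entropy $\lesssim u^{-1/2}$, by (E1). In the second, $|d_X(v)|\lesssim r\lambda(\varepsilon)^{-1/2}$. A bracket of $L^2(P)$ size $\tilde O(u)$ is therefore obtained by approximating $d_X(v)$ uniformly within $u$ and bracketing $k_X(v)$ within $u/r$ in $L^2(\nu)$. The entropy is $\lesssim u^{-1/2}+r/u$. Hence $\mathcal J\lesssim r^{3/4}$ in (A.1), which gives (A.8).

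For (A.9), we claim that $\|S(\eta,\theta)-S(\eta,\theta^*)\|\lesssim r^{1/3}$. At the common argument $(X,\varepsilon)$,

$$|D_\theta\eta-D_0\eta|\lesssim|d'|+|d''|,$$

which has norm $\tilde O(r^{1/3})$. Changing the argument of $D_\theta\eta$ from $\varepsilon$ to $v$ costs the same amount. Indeed, $P(|v-\varepsilon|>r^{2/3})\lesssim r^{2/3}$, and smaller shifts of a function with supremum and variation $\tilde O(1)$ cost $\tilde O(r^{2/3})$ in mean square.

By (A.2), the fluctuation of the difference is thus $\tilde O(n^{-17/30})$. Replacing $D_\theta\eta$ by $D_0\eta$ in (A.7) costs $\tilde O(r^{4/3})=\tilde O(n^{-8/15})$. Finally, $PS(\eta,\theta^*)=0$. ∎

### A.4. The least favourable direction

Fix $c$, let $s\in T$, and write $\gamma_s=\Gamma(\cdot,s)c$.

**Lemma 4.** *Away from $s$, $\gamma_s$ has three continuous derivatives. For every $\delta>0$, it and these derivatives are bounded by $C_\delta e^{\delta|t|}$, uniformly in $s\in T$.*

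*Proof.* We use the exponential weights of Agmon (1982). Let $w(t)=\exp\{b\min(|t|,N)\}$ with $0<b<1/2$. The identity $\{(w\psi)'\}^2=\psi'(w^2\psi)'+(w')^2\psi^2$ and (3.6) give

$$I(w\gamma_s,w\gamma_s)\le w(s)^2c^T\gamma_s(s)+4b^2I(w\gamma_s,w\gamma_s).$$

The first term on the right is bounded on $T$, by (3.5). Letting $N\to\infty$ bounds $\int e^{2b|t|}E\{\psi_{\gamma_s}^2+(\psi_{\gamma_s}')^2\}dt$.

Now $\lambda(t)$ is of order $e^{-|t|}$, and $b$ may be arbitrarily close to $1/2$. By Conditions (1) and (2), the $H^1$ norm of $\gamma_s$ on $[t,t+1]$ is therefore at most $C_\delta e^{\delta|t|}$ for every $\delta>0$.

Equation (3.6) says, in the sense of distributions, that

$$-W\gamma_s''-2E(zz'^T)\gamma_s'+E\{z(z/4-z'')^T\}\gamma_s=c\,\delta_s, \tag{A.10}$$

where $\delta_s$ is the unit mass at $s$. After multiplication by $W^{-1}$, the coefficients and their first derivatives are continuous and grow at most polynomially. The pointwise bounds follow from the equation and its derivative. ∎

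Let $K_\rho$ be a smooth symmetric probability kernel scaled to have support $[-\rho,\rho]$. Put $\bar\gamma_s=\int K_\rho(u-s)\gamma_u\,du$. Then

$$I(\bar\gamma_s,\zeta)=c^T(K_\rho*\zeta)(s),$$

and $\bar\gamma_s$ solves (A.10) with right-hand side $cK_\rho(t-s)$. Let $\eta_s$ be $\bar\gamma_s$ multiplied by a smooth cutoff with bounded derivatives, equal to one for $|t|\le\frac14\log n$ and zero for $|t|\ge1+\frac14\log n$. By Lemma 4 and the equation,

$$|\eta_s|+|\eta_s'|\lesssim1,\qquad|\eta_s^{(j+1)}(t)|\lesssim1+\rho^{-j}1\{|t-s|\le\rho\},\quad j=1,2. \tag{A.11}$$

In particular, $\eta_s\in\mathcal B$. Put $Z_s=n^{-1}\sum_ic^T\varphi_s(X_i,Y_i)$.

**Lemma 5.** *For large $n$, $\theta^*\pm\kappa\eta_s\in\Theta_n$. Uniformly in $\theta\in\mathcal N$ and $s\in T$,*

$$P_nS(\eta_s,\theta)=Z_s-c^T(K_\rho*d)(s)+\tilde O(n^{-21/40}). \tag{A.12}$$

*Proof.* With $\mu=1/\theta_x'$, we have $\lambda J_x''(\Lambda)=\mu''+\ell\mu'-2\lambda\mu$. At $\theta^*$ this is at most $-c_0\lambda$ on the support of $\eta_s$. Within $\rho$ of $s$, where $\lambda$ is bounded below, (A.11) shows that the perturbation changes it by $\tilde O(\kappa\rho^{-2})=o(1)$. Elsewhere on the support the change is $\tilde O(\kappa)$, while $\lambda$ is at least a constant times $n^{-1/4}$. So concavity is preserved. The other constraints have slack at $\theta^*$.

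In the norm of $\mathcal H$, Lemma 4 gives $\eta_s-\bar\gamma_s=\tilde O(n^{-1/8})$, and (A.3) gives $d=\tilde O(r)$. Hence

$$I(\eta_s,d)=c^T(K_\rho*d)(s)+\tilde O(n^{-21/40}).$$

Locally, $|\zeta(u)-\zeta(s)|\le C|u-s|^{1/2}I(\zeta,\zeta)^{1/2}$, so $\eta_s-\gamma_s$ has norm $\tilde O(\rho^{1/2})$. On $[-R,R]$ this difference agrees with a member of $\mathcal B$, and its score at $\theta^*$ has $P$-integral $\tilde O(n^{-2})$. By (A.2),

$$P_nS(\eta_s,\theta^*)=Z_s+\tilde O(n^{-1/2}\rho^{1/4}).$$

Substitution in (A.9) completes the proof. ∎

### A.5. Removing the local average

**Lemma 6.** *Let $\theta$ be $\hat\theta$, or the maximiser $\check\theta$ constrained at $s$. Then*

$$\sup_{|t-s|\le\rho}|d(t)-d(s)|\lesssim n^{-1/2-1/350}.$$

*For $\hat\theta$ this is uniform in $s\in T$.*

*Proof.* Both maximisers lie in $\mathcal N$, by Lemma 1. Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put

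$$\chi(t)=\chi_0\{(t-s)/\rho\}^{12},\qquad\xi(t)=-\int_s^t\chi d',\qquad\theta_h=\theta+h(\xi-n^{-1/5}d).$$

We first show that $\theta_h\in\Theta_n$ for small $h>0$. Its derivative is $(1-\omega)\theta'+\omega(\theta^*)'$, where $\omega=h(\chi+n^{-1/5})$. The derivative bounds in (3.1) are preserved, and the bound at zero has slack by (A.4). Off the support of $\chi$, concavity follows from (2.2).

On a fixed neighbourhood of that support, the new density quantile function is $\Phi(J_x,J_x^0,\omega)$, with $\omega$ regarded as a function of the level. Differentiate it twice in the sense of measures. The term $\Phi_aJ_x''$ and the Hessian term in $(a,b)$ are nonpositive. The term $\Phi_b(J_x^0)''$ is at most $-c_1\omega$, for a constant $c_1>0$. The remaining terms contain a derivative of $\omega$, and $\Phi_\omega=\Phi^2(b-a)/(ab)$. By (A.5), for small $h$ the second derivative is therefore at most

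$$h\big\{-c_1(\chi+n^{-1/5})+\tilde O(g|\chi'|+g^2|\chi''|)\big\}.$$

Now $g/\rho=n^{-3/175}$ and $3/175>1/60$. The error term is thus

$$o(n^{-1/60}\chi_0^{11}+n^{-2/60}\chi_0^{10})=o(\chi+n^{-1/5}),$$

which proves concavity.

Since $\theta_h(s)-\theta^*(s)$ is a multiple of $d(s)$, the constraint defining $\check\theta$ is also preserved. For either maximiser, (A.6) and (A.8) now give the one-sided bound

$$P_nS(\xi,\theta)\lesssim n^{-1/5}r^2+n^{-1}\lesssim n^{-1}. \tag{A.13}$$

Let $e^2=\int\chi|d'|^2dt$. Then $|\xi|\lesssim\rho^{1/2}e$. By (A.5), $|\xi|_B\lesssim g^2$ and $\xi'$ has variation $\tilde O(g\rho)$.

Apply (A.7) to $\xi$. The product of $\xi'$ and $d'$ contributes at least $c_2e^2$, with $c_2>0$, by Condition (1). The other products contribute $\tilde O(\rho^{1/2}er)$, by (A.3) and (A.4). Hence

$$PS(\xi,\theta)\ge c_2e^2-\tilde O(\rho^{1/2}er+r^2g^2).$$

Further, $\xi/(g\rho)\in\mathcal B$. Also $\|S(\xi,\theta)\|\lesssim e$, because $v$ has density $\tilde O(1)$. So (A.2) gives

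$$|(P_n-P)S(\xi,\theta)|\lesssim(eg\rho/n)^{1/2}+g\rho n^{-2/3}.$$

Combining the last two displays with (A.13), we obtain

$$e^2\lesssim(g\rho/n)^{2/3}+\rho r^2+r^2g^2+g\rho n^{-2/3}+n^{-1}\lesssim n^{-152/175}.$$

For $|t-s|\le\rho$, it follows that $|d(t)-d(s)|^2\le\rho e^2\lesssim n^{-177/175}$. ∎

### A.6. Completion of the proof of Theorem 1

Let $d=\hat\theta-\theta^*$. By convexity and Lemma 5, the segments from $\hat\theta$ to $\theta^*\pm\kappa\eta_s$ lie in $\Theta_n$. Applying (A.6) in the directions $-d\pm\kappa\eta_s$, and then (A.8), gives

$$|P_nS(\eta_s,\hat\theta)|\lesssim r^2/\kappa=n^{-0.51}.$$

By (A.12) and Lemma 6, $c^Td(s)=Z_s+o_p(n^{-1/2})$ uniformly on $T$. Taking $c$ to be each coordinate vector gives the expansion in (b).

On either side of $s$, $\gamma_s$ belongs to a fixed finite-dimensional space: the solutions of the homogeneous form of (A.10) that have subexponential growth in that direction. By Lemma 4, its coordinates in this space are bounded for $s\in T$. Thus $\varphi_s$ is a combination, with bounded coefficients, of finitely many fixed square-integrable functions multiplied by $1(\varepsilon\le s)$ or $1(\varepsilon>s)$. Such a class is Donsker. Its covariance is $\Gamma$, by (3.4) and (3.6), which proves (b).

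For smooth compactly supported $\eta$ and small $|h|$, the function $\theta^0+h\eta$ defines log-concave conditional densities, by Condition (3). This submodel is differentiable in quadratic mean, with score $-D_0\eta$. Such $\eta$ are dense in $\mathcal H$, by truncation and mollification. Hence $c^T\varphi_s$ lies in the closed tangent space, and by (3.6) it represents the derivative $\eta\mapsto c^T\eta(s)$. It is therefore the efficient influence function. An estimator that is asymptotically linear in this function is regular and efficient (van der Vaart, 1998, Lemma 25.23). This proves (c). ∎

### A.7. Proof of Theorem 2

As in Murphy and van der Vaart (1997), we bound the statistic from both sides. Let $\theta$ be $\hat\theta$ or $\check\theta$, put $V=c^T\Gamma(s,s)c>0$, and define

$$\theta_h=\theta+h\eta_s-(|h|/\kappa)d,\qquad d_h=\theta_h-\theta^*,\qquad |h|\le Cn^{-1/2}.$$

This is a convex combination of $\theta$ and one of $\theta^*\pm\kappa\eta_s$, and it lies in $\mathcal N$. For $h\ne0$ its derivative in $h$ is

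$$\{\kappa\eta_s-\operatorname{sign}(h)d_h\}/(\kappa-|h|).$$

Apply (A.6), (A.8) and (A.12) at $\theta_h$, and Lemma 6 at $\theta$. Since $\eta_s\to\gamma_s$ locally uniformly, the derivative of $L_n(\theta_h)$ is

$$Z_s-c^Td(s)-hV+o_p(n^{-1/2}),$$

uniformly in $h$ wherever it exists. The likelihood is Lipschitz along the path, so for every fixed $C$,

$$L_n(\theta_h)-L_n(\theta)=h\{Z_s-c^Td(s)\}-\tfrac12h^2V+o_p(n^{-1}). \tag{A.14}$$

For $\theta=\check\theta$ we have $c^Td(s)=0$. Taking $h=Z_s/V=O_p(n^{-1/2})$ gives

$$L_n(\hat\theta)-L_n(\check\theta)\ge Z_s^2/(2V)+o_p(n^{-1}).$$

For $\theta=\hat\theta$ we have $c^Td(s)=Z_s+o_p(n^{-1/2})$. By continuity, some $h=-Z_s/V+o_p(n^{-1/2})$ makes $c^Td_h(s)=0$. Then $L_n(\check\theta)\ge L_n(\theta_h)$, and (A.14) gives the reverse inequality. Therefore

$$2n\{L_n(\hat\theta)-L_n(\check\theta)\}=nZ_s^2/V+o_p(1).$$

Since $n^{1/2}Z_s$ converges in distribution to $N(0,V)$, the theorem follows. ∎
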